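# Vehicle Routing with Time-Windows: A Conditional Ω(√log n) Lower Bound on Approximating the Fleet Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given $n$ requests in an undirected metric, each with one time-window, the *Fleet* problem asks for the smallest number of unit-speed vehicles that serve every request on time. We show that no polynomial-time algorithm approximates this number within $o(\sqrt{\log n})$, unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{O(\log n)})$. This holds even when a single vehicle suffices, the windows are laminar, and all numbers are polynomially bounded. The same bound holds for minimizing the total distance driven by an unlimited fleet.

We also give a tight bicriteria result for instances that one vehicle can serve and whose numbers are polynomially bounded. Fix $\beta\in[1/2,1)$, and let every window be lengthened by a factor of $2^{(\log n)^\beta}$. Then we can serve all requests with $O((\log n)^{1-\beta})$ vehicles in polynomial time. Under the same complexity assumption, this is optimal up to a constant factor.

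## 1. INTRODUCTION

Suppose that a carrier has promised each of $n$ customers a visit during a time-window $[R(v),D(v)]$, and must keep every promise. How many vehicles does it need? We call this the *Fleet* problem. Fleet size and total distance are the two standard objectives for Vehicle Routing with Time-Windows in Operations Research [8, 18]. We show that both are hard to approximate within a polylogarithmic factor, even without vehicle capacities.

Approximation algorithms have mostly addressed a different objective, in which one vehicle serves as many requests as it can. Bansal, Blum, Chawla and Meyerson [1] gave an $O(\log^2 n)$ approximation for it, along with a bicriteria algorithm that may exceed deadlines. After improvements in [3, 4], Zhao and Xiao [19] recently obtained the ratio $O(\sqrt{\log n/\log\log n})$ and a matching conditional lower bound. Applying their algorithm greedily approximates the Fleet problem within $O(\log^{3/2}n/\sqrt{\log\log n})$. Their lower bound concerns the prize of one route, and does not bound the size of a fleet.

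Better algorithms for the Fleet problem are known in special cases. The case of a common bound on route length is treated in [12, 15]. Frederickson and Wittman [11] give a constant factor on trees when all windows have equal length and one vehicle suffices. On the negative side, it is NP-hard to decide whether one vehicle suffices [17], which excludes ratios below 2. We know of no published super-constant lower bound with one window per request.

The problem can also be read as scheduling. As observed in [1], travel times model sequence-dependent setup times, and the Fleet problem then asks for the fewest machines that meet all release dates and deadlines. Without setups, Chuzhoy, Guha, Khanna and Naor [5] give an $O(\sqrt{\log n/\log\log n})$ approximation. When each job instead has an arbitrary list of allowed intervals, Chuzhoy and Naor [6] prove a conditional $\Omega(\log\log n)$ lower bound.

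**Our Results.** Unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{O(\log n)})$, we show that a polynomial-time algorithm needs $\Omega(\sqrt{\log n})$ vehicles on some instances that one vehicle can serve (Theorem 11). This gives $\Omega(\sqrt{\log n})$ hardness for both standard objectives (Corollary 12). Under this assumption, serving all requests is therefore strictly harder to approximate than serving the most requests with one vehicle. Likewise, machine minimization becomes strictly harder when symmetric setup times are added.

The lower bound survives a large amount of lateness, and in that regime we match it. Let $\Delta$ be the ratio of the longest window length to the shortest. If one vehicle suffices and windows may be lengthened by a factor $\lambda\ge14$, we serve all requests with $O(1+\log\Delta/\log\lambda)$ vehicles (Theorem 8). For polynomially bounded data and $\lambda=2^{(\log n)^\beta}$ with $\beta\in[1/2,1)$, this is optimal under the same assumption (Corollary 13).

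The reduction uses hard instances as checkpoints. If a small instance needs every available vehicle, then every vehicle must attend each copy of it. We place copies along an itinerary, leaving just enough time to drive from one to the next. All vehicles are then confined to shortest paths. We show that covering vertices by shortest paths along an itinerary is as hard as Set Cover, up to a constant factor. So one more vehicle is needed, and the whole construction becomes the checkpoint for the next round.

Several ingredients have earlier sources. Nesting time intervals so that each level costs another machine is an idea from [6]. Forcing shortest paths by convexity is a device from the study of shortcuts and distance preservers [7, 13]. Randomized reductions to set systems with small intersections appear in [14]. Our algorithm combines the chain of spanning trees of [10] with the exchange of excess used for point-to-point orienteering in [1].

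Section 2 sets up notation. Section 3 proves the hardness of covering by shortest paths. Section 4 gives the bicriteria algorithm, and Section 5 proves the lower bound. Section 6 lists what remains open.

## 2. NOTATION AND PRELIMINARIES

An instance consists of a connected undirected graph with positive integer edge lengths, a root $r$, and $n$ vertices called *requests*. Each request $v$ has a window $[R(v),D(v)]$ with integer endpoints $0\le R(v)<D(v)$. We write $\ell(u,v)$ for shortest-path distance. Logarithms are base 2, and $[k]=\{1,\dots,k\}$.

A *route* starts at $r$ at time 0, moves at unit speed, may wait, and eventually returns to $r$. It *serves* $v$ if it is at $v$ at some time in the window of $v$. A *one-vehicle instance* is one in which a single route serves all requests. The windows are *laminar* if any two are nested or disjoint.

For $\lambda\ge1$, the *$\lambda$-relaxed window* of $v$ is
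$$[\,R(v),\;R(v)+\lambda(D(v)-R(v))\,].$$
Thus release dates are always respected, and only deadlines move.

A Set Cover instance has a universe $U$, a family $\mathcal S$ of subsets whose union is $U$, and an integer $k\le|\mathcal S|$. Its size is $N=|U|+|\mathcal S|$. The following is the only hardness result we use.

**Fact 1** ([16]; see also [9]). *There is a constant $c_0>0$ for which it is NP-hard to distinguish Set Cover instances having a cover by $k$ sets from instances in which every cover has more than $c_0k\log N$ sets.*

## 3. COVERING BY SHORTEST PATHS

An *itinerary* in a graph $H$ is a sequence of vertices $c_0,c_1,\dots,c_m=c_0$ in which consecutive vertices differ. Its $i$-th *leg* is the pair $(c_{i-1},c_i)$. Let $J$ be a set of vertices that do not occur in the itinerary. We call $J$ *$s$-coverable* if we can choose at most $s$ shortest paths for each leg so that every vertex of $J$ lies on a chosen path.

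We would like a shortest path to represent a set, and the vertices on it to represent the elements of that set. The obstacle is that a path can change from one set to another at a shared element. We therefore make many copies of each set, called tracks, and let tracks cross only at different slopes. Convex edge lengths then make every change of track costly. The crossings are chosen at random, which preserves the Set Cover gap. The construction is in Figure 1.

> **Input:** A Set Cover instance $(U,\mathcal S,k)$ of size $N$. Let $A=2N^4$, $M=8N^3A$, $P=(M+1)A$, $B=(M+1)A^2$ and $Z=(M+2)B$.
>
> **Output:** A graph $H$, an itinerary, and a set $J$.
>
> 1. A *trip* is a triple $(i,x,a)\in[k]\times\mathbb Z_P\times[A]$, and $a$ is its *slope*. Give each trip its own first and last vertex. For each $S\in\mathcal S$, join these two vertices by a new path of $M+1$ edges, each of length $B+a^2$. This path is the *track* of $S$ in that trip. For $0\le p\le M+1$, its $p$-th vertex has *layer* $p$ and *position* $x+pa \bmod P$.
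>
> 2. A *cell* is a pair $(p,y)\in[M]\times\mathbb Z_P$. Do the following independently for each cell.
>
>    (a) Draw an element $e\in U$, and a slope $a_{i,S}\in[A]$ for each $(i,S)\in[k]\times\mathcal S$, uniformly and independently. Let $\tau_{i,S}$ be the track of $S$ in the trip $(i,\,y-pa_{i,S},\,a_{i,S})$.
>
>    (b) If the slopes drawn are all different, merge the layer-$p$ vertices of all tracks $\tau_{i,S}$ with $e\in S$ into one vertex, and put that vertex in $J$.
>
> 3. Number the trips $1,\dots,q$. For trip $d$, attach new vertices $u_d$ and $w_d$ to its first and last vertex, respectively, by *connectors* of length $Z$. Join $w_d$ to $u_{d+1}$ by a *link* of length $2Z$, with indices taken cyclically.
>
> 4. The itinerary is $u_1,w_1,u_2,w_2,\dots,u_q,w_q,u_1$.

**Figure 1: Reduction $\mathcal A$, from Set Cover to covering by shortest paths**

The vertices merged in cell $(p,y)$ all have layer $p$ and position $y$. So layers and positions remain well defined, and different cells merge disjoint sets of vertices. In particular, the tracks through any vertex in layers $1,\dots,M$ have distinct slopes.

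**Lemma 1.** *In the graph obtained after Step 2, the shortest paths from the first to the last vertex of a trip are exactly the tracks of that trip.*

*Proof.* Let the trip have slope $a$. Each of its tracks has length
$$(M+1)(B+a^2)\le(M+2)B=Z.$$
Every edge joins consecutive layers. A path between the two vertices that ever returns to an earlier layer has at least $M+3$ edges, so it is longer than $Z$.

Any other path between them has $M+1$ edges, with slopes $a_1,\dots,a_{M+1}$. Comparing the positions of its endpoints gives $\sum_pa_p\equiv(M+1)a\pmod P$. Both sides lie between $M+1$ and $P$, so they are equal. Hence the length of the path is
$$\sum_p(B+a_p^2)=(M+1)(B+a^2)+\sum_p(a_p-a)^2 .$$
The path is therefore shortest exactly when all its edges have slope $a$. At most one track of slope $a$ passes through each of its interior vertices. So it stays on the track on which it started. □

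**Lemma 2.** *In $H$, the shortest paths from $u_d$ to $w_d$ are exactly the tracks of trip $d$, extended by their two connectors. The only shortest path from $w_d$ to $u_{d+1}$ is the link.*

*Proof.* Deleting the connectors leaves each link as a separate component. Since $q\ge2$, the vertices $u_d$ and $w_d$ lie on different links, so every path between them uses at least two connectors. If it also uses a link, its length is at least $4Z$, whereas an extended track has length at most $3Z$. If it uses no link, Lemma 1 applies.

A path from $w_d$ to $u_{d+1}$ other than the link uses two connectors and at least one more edge. It is therefore longer than $2Z$. □

So choosing shortest paths for the legs amounts to choosing tracks for the trips.

**Lemma 3.** *If $U$ has a cover by $k$ sets, then $J$ is always 1-coverable.*

*Proof.* Let $S_1,\dots,S_k$ be the cover. In every trip $(i,x,a)$, choose the track of $S_i$. Consider a vertex of $J$, and let $e$ be the element drawn in its cell. Some $S_i$ contains $e$. The track $\tau_{i,S_i}$ of that cell is chosen and passes through the vertex. □

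**Lemma 4.** *If every cover of $U$ has more than $2sk$ sets, then with probability at least $1/2$ the set $J$ is not $s$-coverable.*

*Proof.* The tracks are named in Step 1, before any random choice is made. Fix a selection of at most $s$ tracks in each trip, and consider one cell $(p,y)$. Define the random family
$$\mathcal C=\{S\in\mathcal S:\ \tau_{i,S}\text{ is selected for some }i\}.$$
Since each $a_{i,S}$ is uniform,
$$\mathbb E|\mathcal C|\le\sum_{i=1}^k\frac1A\sum_{a=1}^A\#\{\text{selected tracks of trip }(i,y-pa,a)\}\le sk .$$
By Markov's inequality, $|\mathcal C|\le2sk$ with probability at least $1/2$. The cell draws at most $N^2$ slopes, so two of them coincide with probability at most $N^4/(2A)=1/4$.

Thus, with probability at least $1/4$, the slopes are distinct and $\mathcal C$ is not a cover. The element $e$ is independent of the slopes, so it then lies in no set of $\mathcal C$ with probability at least $1/N$. In that event the cell creates a vertex of $J$ that lies on no selected track.

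The $MP$ cells are independent. Hence the fixed selection covers $J$ with probability at most
$$\Big(1-\frac1{4N}\Big)^{MP}\le \exp(-2N^2PA).$$
There are at most $N^2PA$ tracks, and so at most $2^{N^2PA}$ selections. A union bound completes the proof. □

All parameters in Figure 1 are polynomial in $N$. Lemmas 2, 3 and 4 give the following.

**Theorem 5.** *Reduction $\mathcal A$ runs in randomized polynomial time and produces positive integer lengths bounded by a polynomial in $N$. If $U$ has a cover by $k$ sets, then $J$ is 1-coverable. If every cover has more than $2sk$ sets, then with probability at least $1/2$ the set $J$ is not $s$-coverable.*

## 4. A BICRITERIA APPROXIMATION

Throughout this section, some unknown route $\mathcal O$ serves all requests. We first handle windows of bounded length, and then the general case.

### 4.1 Windows of length at most $W$

Give a request with $R(v)\in[iW,(i+1)W)$ the *slot* $[iW,(i+2)W)$, which contains its window. Slots whose indices $i$ have the same parity are disjoint. We use two vehicles for each parity.

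Fix a parity. Let $V_1,\dots,V_h$ be the nonempty groups of requests that share a slot, in time order, and let $[\alpha_g,\alpha_g+2W)$ be the slot of $V_g$. Let $F_g$ be the length of a minimum spanning tree of $V_g$ in the metric $\ell$.

Put $V_0=\{r\}$. For $g\ge1$, choose a closest pair $b_{g-1}\in V_{g-1}$ and $f_g\in V_g$, and choose $b_h\in V_h$ arbitrarily. Starting from $t_0=F_0=0$, define
$$t_g=\max\{\alpha_g,\ t_{g-1}+F_{g-1}+\ell(b_{g-1},f_g)\}.$$
This is an idealized schedule that enters $V_g$ at $f_g$ at time $t_g$, and leaves it at $b_g$ at time $t_g+F_g$.

**Lemma 6.** *For every $g\ge1$, we have $t_g+F_g\le\alpha_g+2W$.*

*Proof.* We show by induction that $\mathcal O$ does not finish serving $V_g$ before time $t_g+F_g$. The slots are disjoint, so $\mathcal O$ finishes $V_{g-1}$ before it starts $V_g$. Moving between them takes at least $\ell(b_{g-1},f_g)$, and $V_g$ cannot be started before $\alpha_g$. So $\mathcal O$ starts $V_g$ no earlier than $t_g$. It then follows a path spanning $V_g$, which takes at least $F_g$. Finally, $\mathcal O$ finishes $V_g$ within the slot. □

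Following [2], we measure the *excess* $\epsilon_g=F_g-\ell(f_g,b_g)$. It is nonnegative because the tree connects $f_g$ to $b_g$, and it is at most $2W$ by Lemma 6.

Double the tree edges that are not on the tree path from $f_g$ to $b_g$. This gives a walk from $f_g$ to $b_g$ that visits all of $V_g$ and has length at most $F_g+\epsilon_g$. Driving directly takes $F_g-\epsilon_g$. So the time lost by serving a group is at most the time gained by skipping it. Figure 2 balances the two.

> **Input:** The groups $V_1,\dots,V_h$ and the idealized schedule.
>
> **Output:** Two routes that together visit each request $v$ in these groups during $[R(v),R(v)+7W]$.
>
> 1. Give each of the two vehicles a *lag*, initially 0.
>
> 2. For $g=1,\dots,h$, do the following.
>
>    (a) Each vehicle drives to $f_g$ and waits until time $t_g+W$ plus its lag. Let the lags be $\delta\le\delta'$.
>
>    (b) The vehicle with lag $\delta$ follows the walk through $V_g$ to $b_g$. Its lag becomes $\delta+\epsilon_g$.
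>
>    (c) The other vehicle drives directly to $b_g$. Its lag becomes $\max\{\delta'-\epsilon_g,0\}$.
>
> 3. Both vehicles return to $r$.

**Figure 2: Algorithm $\mathcal B$, two vehicles for one parity class**

**Lemma 7.** *Algorithm $\mathcal B$ produces two routes with the property stated in Figure 2.*

*Proof.* Each vehicle reaches $b_g$ by time $t_g+F_g+W$ plus its new lag. By the definition of $t_{g+1}$, it can reach $f_{g+1}$ in time for the next iteration. The same definition shows that the first iteration starts on time.

We claim that the two lags always sum to at most $4W$. If $\delta'\ge\epsilon_g$, the iteration leaves the sum unchanged. Otherwise the new sum is $\delta+\epsilon_g<2\epsilon_g\le4W$.

So every request of $V_g$ is visited between times $t_g+W$ and $t_g+F_g+5W$. By Lemma 6, this interval lies in $[\alpha_g+W,\alpha_g+7W]$. The result follows since $\alpha_g\le R(v)<\alpha_g+W$. □

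### 4.2 The general case

Let $\mu=\lfloor\lambda/7\rfloor$. Partition the requests into at most $1+\log\Delta/\log\mu$ classes, so that within a class the window lengths differ by a factor of at most $\mu$. Apply Section 4.1 to each class, with $W$ equal to its longest window length. This uses four vehicles per class. Every request $v$ in the class satisfies $7W\le\lambda(D(v)-R(v))$, which proves the following.

**Theorem 8.** *Given a one-vehicle instance and $\lambda\ge14$, we can find in polynomial time $O(1+\log\Delta/\log\lambda)$ routes that visit every request in its $\lambda$-relaxed window.*

## 5. AN $\Omega(\sqrt{\log n})$ LOWER BOUND

We now turn the gap of Theorem 5 into a gap in the number of vehicles. Run Reduction $\mathcal A$ once to obtain $H$, $J$ and $c_0,\dots,c_m$. Write $\ell_H$ for distance in $H$, and put
$$L_i=\ell_H(c_{i-1},c_i),\qquad L=L_1+\dots+L_m\ge m.$$

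### 5.1 Instances as checkpoints

We build instances $I_0,I_1,\dots$ as in Figure 3. Each $I_j$ comes with a *horizon* $T_j$. We extend the itinerary by a long stay at $c_0$, which will keep the vehicles there until the relaxed windows close. Formally, let $m'=m+4NL$, and set $c_i=c_0$ and $L_i=0$ for $m<i\le m'$.

> **Input:** The graph $H$, the set $J$, the extended itinerary, and an integer $s\ge1$.
>
> **Output:** An instance $I_s$ of the Fleet problem.
>
> 1. The instance $I_0$ is an edge of length 1 from the root to a single request with window $[0,1]$. Let $T_0=N+1$.
>
> 2. For $j=0,\dots,s-1$, let $T=T_j$ and $\sigma=2T+1$, and build $I_{j+1}$ as follows.
>
>    (a) Take a new copy of $H$ with all lengths multiplied by $\sigma$. Its vertex $c_0$ is the root.
>
>    (b) For $i=0,\dots,m'$, let $\theta_i=iT+\sigma(L_1+\dots+L_i)$. Attach a new copy of $I_j$ by identifying its root with $c_i$, and delay all its windows by $\theta_i$. Call this copy *checkpoint $i$*.
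>
>    (c) Make every vertex of $J$ a request with window $[0,\theta_m-1]$.
>
>    (d) Let $T_{j+1}=\theta_{m'}+T$.

**Figure 3: Reduction $\mathcal C$, from shortest paths to vehicles**

We record four properties of the construction.

*Distances.* Each checkpoint meets the rest of the graph in one vertex. So distances inside a checkpoint are those of $I_j$, and distances inside the new copy of $H$ are $\sigma\ell_H$.

*Relaxed windows.* We have $\theta_m=mT+\sigma L\le4LT$ and $\theta_{m'}\ge4NLT$. So the $N$-relaxed window of each request of $J$ lies in $[0,\theta_{m'}]$. By induction, all $N$-relaxed windows of $I_j$ lie in $[0,T_j]$. Those of checkpoint $i$ therefore lie in $[\theta_i,\theta_i+T]$.

*Laminarity.* By induction, every original window of $I_j$ ends strictly before $T_j$. So windows from different checkpoints are disjoint. The window $[0,\theta_m-1]$ contains the windows of checkpoints $0,\dots,m-1$ and misses those of later checkpoints. Hence the windows are laminar.

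*Size.* Each round multiplies the size of the graph and the horizon by at most a polynomial in $N$. It multiplies the number of requests by at least $m'\ge N$. So, for an absolute constant $C$, the number $n$ of requests of $I_s$ satisfies
$$N^s\le n\le N^{Cs}. \tag{1}$$
We may choose $C$ so that the number of vertices, all lengths and the horizon are also at most $N^{Cs}\le n^C$. The construction takes time $N^{O(s)}$.

**Lemma 9.** *If $J$ is 1-coverable, then one route serves all requests of $I_j$ and is back at the root by time $T_j$.*

*Proof.* This is clear for $I_0$. For $I_{j+1}$, fix one shortest path per leg so that these paths cover $J$.

At time $\theta_i$ the vehicle is at $c_i$. By induction it serves checkpoint $i$ and is back at $c_i$ at time $\theta_i+T$, waiting if necessary. If $i<m'$, it then follows the chosen path to $c_{i+1}$, or stays in place if $i\ge m$. It arrives at time $\theta_i+T+\sigma L_{i+1}=\theta_{i+1}$.

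Every vertex of $J$ is visited at an integer time before the arrival at $c_m$, and hence by time $\theta_m-1$. The route ends at $c_{m'}=c_0$ at time $T_{j+1}$. □

For the converse, call a set $X$ of requests *feasible* if each $v\in X$ can be given a time $t(v)$ in its $N$-relaxed window so that
$$\ell(u,v)\le|t(u)-t(v)|\qquad\text{for all }u,v\in X .$$
The requests that one vehicle visits in their $N$-relaxed windows form a feasible set, wherever that vehicle starts and ends.

**Lemma 10.** *Suppose that $J$ is not $s$-coverable. Then for $0\le j\le s$, the requests of $I_j$ cannot be covered by $j$ feasible sets.*

*Proof.* The claim holds for $j=0$ because $I_0$ has a request. Let $j<s$, and suppose that $j+1$ feasible sets cover the requests of $I_{j+1}$.

Restricting a feasible set to a checkpoint and undoing the delay gives a feasible set of $I_j$. If one of our sets missed a checkpoint, the other $j$ sets would cover that checkpoint, contrary to the induction hypothesis. So *each of the $j+1$ sets contains a request from every checkpoint*.

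Fix one of the sets $X$, with its times $t$. For each $i$, choose $z_i\in X$ from checkpoint $i$. Then $t(z_i)\in[\theta_i,\theta_i+T]$, so the times $t(z_0),\dots,t(z_{m'})$ are nondecreasing.

Let $v\in X\cap J$. We have $t(v)\le\theta_{m'}\le t(z_{m'})$. We also have $t(v)>t(z_0)$, since otherwise
$$\sigma\le\ell(v,c_0)\le\ell(v,z_0)\le t(z_0)-t(v)\le T<\sigma .$$
So $t(z_{i-1})<t(v)\le t(z_i)$ for some $i\ge1$.

Fix an $i$ for which such requests exist, and list them as $v_1,\dots,v_h$ in order of time. Feasibility gives
$$\ell(z_{i-1},v_1)+\ell(v_1,v_2)+\dots+\ell(v_h,z_i)\le t(z_i)-t(z_{i-1})\le\sigma L_i+2T<\sigma(L_i+1).$$
Every path from $z_{i-1}$ to $v_1$ passes through $c_{i-1}$, and every path from $v_h$ to $z_i$ passes through $c_i$. Dividing by $\sigma$ and using the integrality of $\ell_H$, we get
$$\ell_H(c_{i-1},v_1)+\ell_H(v_1,v_2)+\dots+\ell_H(v_h,c_i)\le L_i .$$
The left side is positive, so $i\le m$. Moreover, $v_1,\dots,v_h$ all lie on one shortest path for leg $i$.

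Thus $X\cap J$ is covered by at most one shortest path per leg. Taking these paths for all $j+1\le s$ sets shows that $J$ is $s$-coverable, a contradiction. □

### 5.2 From checkpoints to inapproximability

**Theorem 11.** *There are absolute constants $\gamma,C>0$ such that the following holds for every fixed $\beta\in[1/2,1)$. Consider one-vehicle instances with laminar windows and all numbers at most $n^C$. Unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{O(\log n)})$, no deterministic polynomial-time algorithm finds, on all sufficiently large such instances, at most $\gamma(\log n)^{1-\beta}$ routes that visit every request in its $2^{(\log n)^\beta}$-relaxed window.*

*Proof.* Take a sufficiently large instance from Fact 1. With $C$ as in (1), let
$$\kappa=\min\{c_0/2,\,1/C\},\qquad \gamma=\kappa/2,\qquad s=\big\lfloor\kappa(\log N)^{1/\beta-1}\big\rfloor .$$
Since $0<1/\beta-1\le1$, we have $1\le s\le(c_0/2)\log N$. Build $I_s$, which takes time $N^{O(\log N)}$.

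By (1), $\log n\le Cs\log N\le(\log N)^{1/\beta}$. It follows that
$$2^{(\log n)^\beta}\le N\qquad\text{and}\qquad s\ge\gamma(\log N)^{(1-\beta)/\beta}\ge\gamma(\log n)^{1-\beta}.$$

Suppose that the algorithm exists. Run it on $I_s$ for its polynomial time bound. Accept if it returns at most $s$ routes that visit all requests in their $N$-relaxed windows.

If $U$ has a cover by $k$ sets, then $I_s$ is a one-vehicle instance by Theorem 5 and Lemma 9, so we always accept. If every cover has more than $c_0k\log N\ge2sk$ sets, then by Theorem 5 and Lemma 10 no such routes exist with probability at least $1/2$, and in that case we reject.

So SAT has an $n^{O(\log n)}$-time randomized algorithm that never rejects a satisfiable formula. Amplification and self-reducibility also let us find a satisfying assignment with high probability when one exists. Both answers can then be certified, which gives a zero-error algorithm with expected time $n^{O(\log n)}$. □

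**Corollary 12.** *Unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{O(\log n)})$, there is no deterministic polynomial-time $o(\sqrt{\log n})$ approximation for either the number of routes or the total length of routes needed to serve all requests. Unless $\mathrm{NP}=\mathrm{ZPP}$, neither objective has a constant-factor approximation.*

*Proof.* For the number of routes, apply Theorem 11 with $\beta=1/2$. Routes that respect the original windows also respect the relaxed ones.

For total length, join a new root to the root of $I_s$ by an edge of length $T_s$, and delay all windows by $T_s$. If $J$ is 1-coverable, Lemma 9 gives a solution of length at most $3T_s$. If $J$ is not $s$-coverable, Lemma 10 shows that at least $s+1$ routes must serve requests, and each has length at least $2T_s$. The gap is at least $2(s+1)/3$, and the proof of Theorem 11 applies.

For the last statement, take $s$ to be a sufficiently large constant. The reduction then runs in polynomial time. □

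Lemma 10 does not depend on where vehicles start. So the bound on the number of routes also applies to machine minimization with symmetric metric setup times, even when all processing times are zero. Finally, polynomially bounded data give $\log\Delta=O(\log n)$, so Theorems 8 and 11 match.

**Corollary 13.** *Fix $\beta\in[1/2,1)$. Consider one-vehicle instances with all numbers at most $n^C$, and allow $2^{(\log n)^\beta}$-relaxed windows. Then $O((\log n)^{1-\beta})$ routes that serve all requests can be found in deterministic polynomial time. Unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{O(\log n)})$, this bound cannot be improved by more than a constant factor.*

## 6. CONCLUSION

We have shown a conditional $\Omega(\sqrt{\log n})$ lower bound for Vehicle Routing with Time-Windows under both standard objectives. We have also shown that the bound is tight on one-vehicle instances with polynomially bounded data, when windows may be lengthened by a factor of $2^{\sqrt{\log n}}$.

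We have not determined the best ratio for exact windows, where the greedy upper bound is $O(\log^{3/2}n/\sqrt{\log\log n})$. The square root in our bound arises because each additional vehicle multiplies the size of the instance by a polynomial in $N$, while Set Cover supplies a gap of only $\Theta(\log N)$. We do not know whether an algorithm can match this exponent.

Three other questions remain. Our algorithm assumes that one vehicle suffices, and it would be useful to remove this assumption. Our reduction is randomized, and a deterministic version would weaken the complexity assumption. Finally, the checkpoints rely on vehicles having no spare time between them, so our proof does not apply to vehicles that are faster by a constant factor.
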